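# The Sample Complexity of Testing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many uniform random examples over $[0,1]^d$ are needed to decide whether an unknown function is a threshold network with $s$ hidden units or is $\epsilon$-far from all such networks. When the hidden units are axis-aligned, we give a test for every $\epsilon$ and every $d$. It uses $O((sd)^{1-c})$ examples, where $c>0$ depends on $\epsilon$ alone, and relaxes the size by a factor polynomial in $d$. In any fixed dimension, $s^{1-\Omega(1)}$ examples suffice with no relaxation at all. The earlier test of Kearns and Ron was doubly exponential in $d$ and worked only for $\epsilon$ near $1/2$. We also show that their $\sqrt s$ bound cannot be kept: already in the plane, the exponent must tend to 1 as $\epsilon$ tends to 0. Finally, without alignment, testing saves nothing. For $3\le d\le\mathrm{poly}(s)$, merely distinguishing a network from random labels takes $\Theta(sd\log s)$ examples, as many as learning it.

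## 1 Introduction

Before paying for the data needed to train a neural network, one would like to know whether a network of the intended size can fit the target at all. Kearns and Ron [KR00] asked whether this can be decided from far fewer random examples than training would consume.

They gave a first positive answer for *aligned voting networks*, in which each of $s$ hidden units compares one coordinate with a threshold and the output is a majority vote. Learning these networks takes $\Omega(s)$ examples, while their test takes $O(\sqrt s)$ in fixed dimension $d$. They singled out two shortcomings. The dependence on $d$ is severe (for networks, doubly exponential), and rejection is guaranteed only at distances barely below $1/2$. Their test also relaxes the size of the network, and it does not apply to the general networks that motivated the question.

We address all four points.

- **Any distance, any dimension.** Aligned networks, with unit or arbitrary weights, can be tested at distance $\epsilon$ from $O((sd)^{1-c(\epsilon)})$ examples. The size is relaxed by a factor $O(d)$ for arbitrary weights and $O(d^2)$ for unit weights (Theorem 1).
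- **No relaxation of the size.** For fixed $d$ and $\epsilon$, aligned networks of size $s$ can be distinguished from functions $\epsilon$-far from size $s$ using $s^{1-\Omega(1)}$ examples (Theorem 4). This is what Kearns and Ron call an ideal test.
- **Alignment cannot be dropped.** Distinguishing a general network from random labels takes $\Theta(s)$ examples for $d=2$, and $\Theta(sd\log s)$ for $3\le d\le\mathrm{poly}(s)$. The latter is the full cost of learning (Theorem 5).
- **The exponent must deteriorate.** For every $N$ there is a distance at which testing aligned voting networks in the plane takes $\Omega(s^{1-1/N})$ examples, however much the size is relaxed (Theorem 8).

Kearns and Ron showed that an aligned network has many biased *slices*, where a slice confines one coordinate to a short interval. Our main structural lemma says much more. The label of almost every point can be recovered from the biases of its $d$ slices by a smooth additive rule, with smoothness independent of $s$ and $d$. A small sample cannot reveal these biases, since it misses most slices. It does reveal their joint moments with the label, through a higher-order Birthday Paradox, and the moments tell us whether such a rule exists.

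The lower bounds identify what a small sample fails to see. A general network can hide its structure in thin slabs of unknown direction. For aligned networks in the plane, the sample links rows and columns only into small trees, and we show that no finite list of tree statistics characterizes the class.

Our results have limits. The constants $c$ come from compactness arguments and are not explicit. Theorem 1 improves on $\Omega(s)$ only when $d$ is at most a small power of $s$, although for networks on a fixed grid it is sublinear in the number of parameters for all $d$. The lower bound for general networks uses unrestricted output weights.

### Prior Work

The model is that of Goldreich, Goldwasser and Ron [GGR98], as extended in [KR00]. In dimension one, aligned networks are unions of intervals. There Balcan, Blais, Blum and Yang [BBBY12] gave an ideal test with $O(\sqrt s)$ examples for every fixed $\epsilon$, and Blum and Hu [BH18] estimated the distance to the class by splitting the line into windows. We borrow the latter idea in Section 3.1. We know of no earlier test for aligned networks at small distances, in any dimension $d\geq2$, that uses $o(s)$ examples.

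A single halfspace can be tested with a constant number of queries over the hypercube or Gaussian space [MORS10], and with $\tilde O(\sqrt d)$ examples under rotation-invariant distributions [BBBY12, Har19]. Blais, Ferreira Pinto and Harms [BFH21] and Chen et al. [CFH+26] show that testing can be nearly or exactly as hard as learning when the input distribution is adversarial. Our lower bounds hold under the uniform distribution. One-hidden-layer networks have VC dimension $O(sd\log s)$ [BH89], and this can be attained [Sak93]. VC dimension alone does not bound the cost of testing from below, as intervals show.

Our structural lemma is related to the robust forms of Chow's theorem for halfspaces on the hypercube [OS11, DDFS14], and it uses a division into head and tail coordinates in the spirit of [Ser07]. Random grouping of coordinates comes from junta testing [FKR+04]. Our moment estimators are of the kind used by Kong and Valiant [KV18]. The lower bounds use slabs as in Baum [Bau88], the second moment method [IS03], and moment matching as in [RRSS09].

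### Outline

Section 2 fixes the definitions. Section 3 gives the tests for aligned networks. Section 4 treats general networks, and Section 5 proves the lower bound for aligned networks.

## 2 Definitions

Target functions are measurable maps from $[0,1]^d$ to $\{+1,-1\}$, examples are uniformly distributed, and $\mathrm{sign}(0)=+1$. We ignore sets of measure zero. A function is $\epsilon$-*close* to a class if it disagrees with some member with probability at most $\epsilon$, and $\epsilon$-*far* otherwise. Our first definition is from [KR00].

**Definition 1** *A class $H$ is* testable with rejection boundary $(H',\epsilon)$ in $m$ examples *if some algorithm, given $m$ examples, accepts each $f\in H$ and rejects each $f$ that is $\epsilon$-far from $H'$, in both cases with probability at least $2/3$. It is* testable against a random function *if the algorithm must instead reject examples labeled by independent fair coins.*

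**Definition 2** *The class $\mathrm{NN}_s^d$ of* networks *consists of the functions*
$$f(x)=\mathrm{sign}\Big(w_0+\sum_{j} w_j\,\mathrm{sign}(\langle a_j,x\rangle-t_j)\Big)$$
*with real parameters and at most $s$ terms in the sum. In the* aligned networks $\mathrm{AN}_s^d$*, each $a_j$ is a coordinate vector. In the* aligned voting networks $\mathrm{AVN}_s^d$*, we also have $w_0=0$ and $w_j=\pm1$.*

**Definition 3** *An* additive threshold function *on a product space has the form $\mathrm{sign}(\theta+\sum_i g_i(x_i))$. Given $q$, a* slice *is a set $\{x: j/q\le x_i<(j+1)/q\}$. The class $\mathrm{GRID}_q^d$ consists of the additive threshold functions in which each $g_i$ is constant on the slices of axis $i$.*

Clearly $\mathrm{GRID}_q^d\subseteq \mathrm{AN}_{qd}^d$. Moving the thresholds of $f\in\mathrm{AN}_s^d$ to multiples of $1/q$ shows that $f$ is $(s/q)$-close to $\mathrm{GRID}_q^d$.

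A voting network of size $s$ can be written with integer $\theta$ and integer-valued $g_i$ whose total variations sum to at most $s$. Conversely, such an expression with total variation $t$ is a voting network of size $t+O(|\theta|+\sum_i\max|g_i|)$, where constant units supply the offset.

## 3 Aligned Networks

**Theorem 1** *For every $\epsilon\in(0,1/2]$ there are $c,C>0$ such that the following hold for all $s,d,q$.*

1. *$\mathrm{GRID}_q^d$ is testable with rejection boundary $(\mathrm{GRID}_q^d,\epsilon)$ in $C(qd)^{1-c}$ examples.*
2. *$\mathrm{AN}_s^d$ is testable with rejection boundary $(\mathrm{AN}_{Csd}^d,\epsilon)$, and $\mathrm{AVN}_s^d$ with rejection boundary $(\mathrm{AVN}_{Csd^2}^d,\epsilon)$, in $C(sd)^{1-c}$ examples.*

We begin with an observation. Let $f$ be an additive threshold function on a product probability space, and let $b_i(x_i)=\mathrm E[f\mid x_i]$ be its *biases*. Changing coordinate $i$ from one given value to another can move $f$ in only one direction. Suppose that $x$ and $x'$ both have the product distribution and the pairs $(x_i,x_i')$ are independent. Changing one coordinate at a time gives
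$$\Pr[f(x)\ne f(x')]\le\tfrac12\sum_i\mathrm E\,|b_i(x_i)-b_i(x_i')|.\tag{1}$$

Call $\psi:\mathbb R\to\mathbb R$ *$B$-smooth* if $|\psi|,|\psi'|,|\psi''|\le B$. The next lemma is the core of the proof.

**Lemma 2** *For every $\epsilon>0$ there is $B=B(\epsilon)\geq1$ with the following property. For every additive threshold function $f$ on any finite product probability space, there are a real $\theta^*$ and $B$-smooth functions $\psi_i$ such that*
$$\Pr\Big[f(x)\Big(\theta^*+\sum_i\psi_i(b_i(x_i))\Big)<3\Big]\le\epsilon.$$

**Proof:** Assume $\epsilon<1$ and let $K$ be a large integer. Here $o(1)$ denotes a quantity that tends to 0 as $K\to\infty$ with $\epsilon$ fixed, uniformly over all spaces and all $f$. Say that a random variable $Z$ has *margin $t$ with error $e$* if $\Pr[f(x)Z<t]\le e$. It suffices to obtain error $3\epsilon+o(1)$ with $B$ depending only on $K$ and $\epsilon$.

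Write $f=\mathrm{sign}(F)$ with $F=\theta+\sum g_i$. We may assume that $F$ never vanishes, and that 0 is both a value and a median of each $g_i$. Let $\beta_i$ be $b_i$ minus its value where $g_i=0$. Since $b_i$ is a nondecreasing function of $g_i$, the variable $\beta_i$ has median 0. Hence $\sum\mathrm E\beta_i^2\le2\sum\mathrm{Var}\,b_i\le2$.

Rescale $F$ so that
$$\sum_i\mathrm E\min(1,g_i^2)\le K\qquad\text{and}\qquad\Pr[|F|\le K^{0.4}]=o(1).\tag{2}$$
If the sum can be made equal to $K$, the second bound follows from Esseen's inequality [Ess68]. That inequality says that a sum of independent variables $X_i$ with median 0 lies in any given unit interval with probability $O\big((\sum\mathrm E\min(1,X_i^2))^{-1/2}\big)$. If the sum stays below $K$ at every scale, scale up until $|F|>K$ everywhere.

Put $\eta=K^{-2}$ and $\gamma=K^{-20}$. Call coordinate $i$ a *head* if $\mathrm E\min(1,g_i^2)+\mathrm E\beta_i^2>\gamma$, and a *tail* otherwise. There are $O(K^{21})$ heads.

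Cut the real line into *bins* of length $K^{-22}$. Call $i$ *exposed* at $x$ if $\beta_i(x_i)$ is within $K^{-44}$ of a bin endpoint, and either $i$ is a head or $|\beta_i(x_i)|\ge\eta/2$. If the bins are randomly shifted, the expected number of exposed coordinates is $O(K^{21})\cdot O(K^{-22})$. Fix a shift for which, with probability $1-o(1)$, none is exposed.

A value $x_i$ is *central* if $i$ is a tail and the bin of $\beta_i(x_i)$ meets $[-\eta,\eta]$. All other values, including all values of heads, are *outer*. A central value is *hidden* if $|g_i(x_i)|>1$. For a tail $i$, let $p_i$ and $h_i$ be the probabilities of an outer and a hidden value. Then
$$p_i\le K^{-16},\qquad\sum p_i\le2K^4,\qquad\sum h_i\le K.$$
Let $t_i=g_i$ on central values that are not hidden, and let $w_i=\beta_i$ on all central values. Both are 0 elsewhere.

STEP 1: *Removing what the biases do not show.* For each $i$ and each bin containing outer values, draw a representative from the distribution of $x_i$ conditioned on that bin. For outer $x_i$, let $L_i(x_i)$ be $g_i$ at the representative of its bin. For central $x_i$, let $L_i(x_i)=0$.

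Let $y$ be an independent copy of $x$. Define $z_i$ to be $y_i$ if $x_i$ or $y_i$ is hidden, and $x_i$ otherwise. Then, if $z_i$ is outer, replace it by its representative. Both operations preserve the distribution. By (1),
$$\Pr[f(x)\neq f(z)]\le K(2\eta+\sqrt\gamma)+K^{-22}\cdot O(K^{21})=o(1).$$

Compare $F(z)$ with
$$F_1(x)=\theta+\sum_{i:\,y_i\text{ hidden}}g_i(y_i)+\sum_iL_i(x_i)+\sum_it_i(x_i).$$
Their $i$th terms differ only if exactly one of $x_i,y_i$ is hidden. The probability that the other one is outer, for some $i$, is at most $2K^{-15}$. The remaining differences have total expected size at most $2K\sqrt\gamma$.

So by (2) we can fix $y$ and the representatives so that $F_1$ has margin $K^{0.4}-1$ with error $o(1)$.

STEP 2: *Replacing the $t_i$ by the $w_i$.* For a tail $i$, let $\tilde x_i=x_i$ if $x_i$ is central. Otherwise let $\tilde x_i$ be a fresh value conditioned on being central. Then $\tilde x$ is independent of the variables $L_i(x_i)$. Substituting $\tilde x$ for $x$ changes $\sum t_i$ and $\sum w_i$ by at most $\sum p_i\sqrt{2\gamma}=o(1)$ in expected absolute value.

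Let $T$ and $W$ be $\sum t_i(\tilde x_i)$ and $\sum w_i(\tilde x_i)$, centered. For a suitable constant $\theta_1$ and $A=\theta_1+\sum L_i$, the variable $A+T$ has margin $K^{0.4}-2$ with error $o(1)$. We claim that some $\kappa A+\alpha W$ has margin $\epsilon$ with error $2\epsilon+o(1)$, where $|\alpha|$ is bounded in terms of $\epsilon$ alone.

Let $v=\mathrm{Var}\,T$. If $v\le\sqrt K$, Chebyshev's inequality lets us take $\kappa=1$ and $\alpha=0$. Otherwise put
$$\kappa=v^{-1/2},\qquad G=\kappa T,\qquad\rho=\mathrm E[WG],\qquad R=W-\rho G.$$
The variables $G$ and $R$ are uncorrelated and have bounded variances, and $(G,R)$ is a sum of independent vectors of size $o(1)$. By the Lindeberg central limit theorem they are asymptotically independent normal variables. So, uniformly in the real number $a$, with $\varphi$ the standard normal density,
$$\mathrm E[\mathrm{sign}(a+G)R]=o(1),\qquad\mathrm E[\mathrm{sign}(a+G)G]=2\varphi(a)+o(1),$$
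and $\Pr[|a+G|\le2\epsilon]\le2\epsilon+o(1)$.

If $H=\sum H_i(\tilde x_i)$ has centered terms and bounded variance, then
$$\mathrm E[fH]=\sum_i(1-p_i)\,\mathrm E[w_i(\tilde x_i)H_i(\tilde x_i)]=\mathrm E[WH]+o(1).$$
Apply this to $H=R$ and to $H=G$. We have $f=\mathrm{sign}(\kappa A+G)$ with probability $1-o(1)$, and $A$ is independent of $(G,R)$. Therefore
$$\mathrm ER^2=\mathrm E[WR]=o(1),\qquad\rho=2\,\mathrm E\varphi(\kappa A)+o(1).$$

Let $M=1+\epsilon^{-1/2}$. If $\rho\ge\epsilon\varphi(M)$, take $\alpha=1/\rho$. Then $\alpha W-G=R/\rho$ is $o(1)$ in mean square, and the claim follows. Otherwise $\Pr[|\kappa A|\le M]\le\epsilon/2+o(1)$, while $\Pr[|G|>M-1]\le\epsilon$, and the claim holds with $\alpha=0$.

After rescaling $A$ and $\alpha$, we may assume that $A+\alpha W$ has margin 5 with error $2\epsilon+o(1)$.

STEP 3: *Bounding the $L_i$.* Divide the coordinates into $n\le\mathrm{poly}(K)$ classes, each of which is a single head or a set of tails with $\sum p_i\le2K^{-16}$. Except with probability $4K^{-12}$, no class has two outer values. Let $A_e=\sum_{i\in e}L_i$ for each class $e$. These variables and $W$ are mutually independent.

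Using quantiles, split the line into $O(nK)$ intervals, each of which is a single point or contains $A_e$ with probability at most $1/(nK)$. Replace $A_e$ by a random representative of its interval, drawn from the conditional distribution. With the other variables fixed, a threshold splits at most one interval. So all these replacements together change each of the events $A+\alpha W\ge5$ and $A+\alpha W\le-5$ with probability at most $1/K$. Fix representatives that add at most $2/K$ to the error.

Now $A$ is given by an additive table, indexed by tuples of intervals, whose size is bounded in terms of $K$. Choose $M'=M'(\epsilon)$ with $\Pr[|\alpha W|>M']\le\epsilon$, and clip the entries to $[-M'-5,M'+5]$. The clipped additive tables of a given shape form a bounded set in a finite-dimensional space. Hence there is a fixed finite list of additive tables whose clippings approximate all of them within 1 in every entry.

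Replace $A$ by the appropriate table $\theta_2+\sum_e\pi_e(A_e)$ from this list. The margin is now 4 with error $3\epsilon+o(1)$, and the functions $\pi_e$ are bounded in terms of $K$ and $\epsilon$.

STEP 4: *Smoothing.* If class $e$ has at most one outer value, then
$$\pi_e(A_e)=\pi_e(0)+\sum_{i\in e}\big(\pi_e(L_i)-\pi_e(0)\big).$$
For $i\in e$, the quantity $\pi_e(L_i)-\pi_e(0)+\alpha w_i$ is a bounded function $\psi_i^0$ of $\beta_i$, affine on each bin. For a tail it is also affine on $[-\eta,\eta]$. For a suitable $\theta^*$, the variable $\theta^*+\sum\psi_i^0(\beta_i)$ has margin 3 with error $3\epsilon+o(1)$.

Convolve each $\psi_i^0$ with a smooth even probability density supported on $[-K^{-44},K^{-44}]$. The result is $B$-smooth for some $B$ depending on $K$ and $\epsilon$, and its value at $\beta_i(x_i)$ is unchanged unless $i$ is exposed. Shifting the argument from $\beta_i$ to $b_i$ completes the proof. ■

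Next we show what a small sample reveals. For an arbitrary $f$, let $u_i(x)$ be the mean of $f$ on the slice of axis $i$ containing $x$, minus $\mathrm Ef$. For a set $J$ of coordinates let $U_J=\sum_{i\in J}u_i$. The $u_i$ are independent and centered, with $|u_i|\le2$ and $\sum\mathrm Eu_i^2\le1$. It follows that $\mathrm Ee^{|U_J|}\le10$.

**Lemma 3** *Fix $r$ and $\eta>0$. For any sets $J_1,\dots,J_r$ and $a\in\{0,1\}$, the moment $\mathrm E[f^aU_{J_1}\cdots U_{J_r}]$ can be estimated within $\eta$, with probability $1-\eta$, from $O((qd)^{r/(r+1)})$ examples.*

**Proof:** Let $D=qd$, and let
$$\Gamma_l(x,x')=\sum_{i\in J_l}\big(q\cdot\mathbf 1[x,x'\text{ share a slice of axis }i]-1\big).$$
This is the kernel of an orthogonal projection that maps $f$ to $U_{J_l}$. Thus $\mathrm E_{x''}[\Gamma_l(x,x'')\Gamma_l(x',x'')]=\Gamma_l(x,x')$. Also $|\Gamma_l|\le D$.

Take $r+1$ independent samples of size $m$, and average
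$$H=f(x^0)^a\prod_{l=1}^r f(x^l)\Gamma_l(x^0,x^l)$$
over all choices of one point $x^l$ from each sample. This estimate is unbiased. Its variance is at most $\sum_S m^{-|S|}V_S$, where $S$ ranges over nonempty subsets of $\{0,\dots,r\}$ and $V_S$ is the second moment of $\mathrm E[H\mid x^l:l\in S]$.

We claim that $V_S=O(D^{|S|-1})$. Let $w=f^a\prod_{l\ge1,\,l\notin S}U_{J_l}$, so that $\mathrm Ew^2=O(1)$. If $0\in S$, then $V_S\le D^{|S|-1}\mathrm Ew^2$ directly. If $0\notin S$, then
$$V_S=\mathrm E_{x,x'}\Big[w(x)w(x')\prod_{l\in S}\Gamma_l(x,x')\Big].$$
For $|S|=1$ this is at most $\mathrm Ew^2$, since $\Gamma_l$ is a projection. For $|S|\ge2$, bound all but two kernels by $D$. Then use $2|w(x)w(x')|\le w(x)^2+w(x')^2$ and $\mathrm E_{x'}|\Gamma_l\Gamma_{l'}|\le D$.

This proves the claim. Chebyshev's inequality gives the lemma when $m$ is a large multiple of $D^{r/(r+1)}$. ■

**Proof of Theorem 1:** Let $\epsilon_0=\epsilon/6$, $B=B(\epsilon_0)$ and $k=\lceil100B^2/\epsilon_0\rceil$. Let $\ell(z)=\min(1,\max(0,2-z))$. For a distribution $\mu$ of $(y,U_1,\dots,U_k)\in\{\pm1\}\times\mathbb R^k$, define
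$$\Lambda(\mu)=\inf\ \mathrm E\,\ell\Big(y\Big(\theta+\sum_j\psi_j(U_j)\Big)\Big),$$
where the infimum is over real $\theta$ and $B$-smooth $\psi_j$.

Let $\mathcal M$ be the set of such distributions with $\mathrm Ee^{|U_j|}\le10$ for all $j$. It is weakly compact. On $\mathcal M$ the moments are continuous and determine the distribution. The function $\Lambda$ is also continuous, since its integrands are uniformly bounded and uniformly Lipschitz. So there are $r$ and $\eta>0$, depending only on $\epsilon$, such that members of $\mathcal M$ whose moments of degree at most $r$ agree within $2\eta$ have values of $\Lambda$ within $\epsilon_0$.

> **Testing Algorithm for Aligned Networks**
>
> 1. Assign each coordinate independently and uniformly to one of $k$ groups $J_1,\dots,J_k$.
> 2. Using Lemma 3, estimate the moments of $(f,U_{J_1},\dots,U_{J_k})$ of degree at most $r$, so that with probability $0.9$ all errors are at most $\eta$.
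> 3. ACCEPT if some $\mu\in\mathcal M$ with $\Lambda(\mu)\le3\epsilon_0$ has these moments to within $\eta$. Otherwise REJECT.

*Figure 1: Testing Algorithm for Aligned Networks*

Let $\Lambda_f$ be the value of $\Lambda$ at the true distribution. Accurate estimates lead to acceptance if $\Lambda_f\le3\epsilon_0$ and to rejection if $\Lambda_f>4\epsilon_0$. Below we use the orthogonal (Hoeffding) decomposition $h=\sum_Sh_S$ of a function on a product space.

CASE 1: $f$ is $(1/k)$-close to some $f^*\in\mathrm{GRID}_q^d$. Treat each group as a single coordinate. Then $f^*$ is an additive threshold function of $k$ coordinates, with biases $b_j=\sum_{S\subseteq J_j}f^*_S$. A set $S$ with $|S|\ge2$ lies inside one group with probability at most $1/k$. So, in expectation over the grouping,
$$\sum_j\|b_j-\mathrm Ef^*-U_{J_j}\|_2^2\le 2/k+2\|f-f^*\|_2^2\le10/k.$$
With probability $0.9$ this sum is at most $100/k$.

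In that case take the $\psi_j$ of Lemma 2. The sum $\sum_j\big(\psi_j(b_j)-\psi_j(\mathrm Ef^*+U_{J_j})\big)$ has independent terms, and so has variance at most $100B^2/k\le\epsilon_0$. Absorb its mean into $\theta$. Chebyshev's inequality gives $\Lambda_f\le2\epsilon_0+1/k\le3\epsilon_0$. Thus $f$ is accepted with probability at least $0.8$.

CASE 2: $f$ is accepted with probability greater than $1/3$. Let $v_i=\mathrm Eu_i^2$. With probability $0.9$, the sum of $v_iv_{i'}$ over pairs $i<i'$ in a common group is at most $5/k$. Hence some grouping has this property and also $\Lambda_f\le4\epsilon_0$. Choose $H=\theta+\sum\psi_j(U_{J_j})$ with $\Pr[fH\le1]\le5\epsilon_0$.

Let $\mathrm E_i$ denote averaging over coordinate $i$. The function $(I-\mathrm E_i)(I-\mathrm E_{i'})H$ vanishes if $i$ and $i'$ are in different groups. Otherwise it is an average of second differences of one $\psi_j$, and its squared norm is at most $4B^2v_iv_{i'}$. So the additive part $\bar H=\sum_{|S|\le1}H_S$ satisfies
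$$\|H-\bar H\|_2^2\le\sum_{i<i'}\|(I-\mathrm E_i)(I-\mathrm E_{i'})H\|_2^2\le20B^2/k.$$
Therefore $f\bar H\ge1/2$ except with probability $6\epsilon_0=\epsilon$. Since $\mathrm{sign}(\bar H)\in\mathrm{GRID}_q^d$, Part 1 follows.

For Part 2, take $q=ks$, so that Case 1 covers $\mathrm{AN}_s^d$. In Case 2, $\mathrm{sign}(\bar H)\in\mathrm{AN}_{ksd}^d$.

To obtain a voting network, round each of the $d+1$ terms of $\bar H$ to the nearest multiple of $1/(4d)$. This moves $\bar H$ by at most $1/4$. The nonconstant terms are $O(B)$, so the constant can be taken to be $O(Bd)$ without changing the sign. Multiplying by $4d$ gives a voting network of size $O(Bqd^2)$. ■

### 3.1 Keeping the Size Fixed

To remove the relaxation in size, we must also estimate how many units a good approximation needs.

**Theorem 4** *For every $d$ and $\epsilon$ there is $c>0$ such that each of the classes $H=\mathrm{AN}_s^d$ and $H=\mathrm{AVN}_s^d$ is testable with rejection boundary $(H,\epsilon)$ in $O(s^{1-c})$ examples. The implied constant depends only on $d$ and $\epsilon$.*

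**Proof:** We may assume $s$ is large, since otherwise we can learn. The *cost* of a step function is its number of jumps for $\mathrm{AN}$, and its total variation for $\mathrm{AVN}$. Choose $\gamma\le\epsilon/(6d+5)$ with $1/(6\gamma)$ an integer. Let $\nu=\gamma^2/(2d)$, and choose $k$ with $d/(\nu^d\sqrt k)\le\gamma$.

We first note that large weights can be compressed. Suppose we are given an integer $\theta$ and, for each axis, a sorted list of $2k+2$ integers. They define a table of signs $\mathrm{sign}(\theta+\sum a_i)$, with $a_i$ taken from list $i$. Consider the vectors of consecutive gaps that realize a given table for some $\theta$. By Dickson's lemma, they have finitely many coordinatewise minimal elements. Pass to a minimal one below the given vector. We obtain nondecreasing 1-Lipschitz maps $\pi_i:\mathbb Z\to\{0,\dots,B\}$ and an integer $|\theta'|\le B$ that preserve the table, where $B$ depends only on $k$ and $d$.

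Cut each axis into $\lfloor\gamma s/(2Bd)\rfloor$ equal *windows* of $w$ slices each. Here $w$ is a constant large enough that the number $q$ of slices per axis satisfies $s/q\le\gamma^2/(dk+1)$. Given $x$, its random *type* $\tau_i$ is the number of positive labels among $k$ independent uniform points of its slice on axis $i$.

A *template* consists of an integer $\theta$ and integer intervals $I_{i,\tau}$ for $0\le\tau\le k$, all within $[-B,B]$. Its *error* $e$ is the probability that $f(x)\ne\mathrm{sign}(\theta+\sum a_i)$ for some choice of $a_i\in I_{i,\tau_i}$. Consider functions $h_i$ that are constant on slices and take integer values in $[-B,B]$. Their *violation* is $\sum_i\Pr[h_i(x_i)\notin I_{i,\tau_i}]$. Define
$$\Phi=\sum_{\text{windows}}\ \min_h\left(\frac{\text{cost of }h\text{ inside the window}}{s}+\frac{\text{violation of }h\text{ inside the window}}{\gamma}\right).$$
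The algorithm estimates $e$ and $\Phi$ within $\gamma/2$ for every template. It accepts if for some template the estimates are at most $2.5\gamma$ and $1+2.5\gamma$.

The error $e$ is a fixed linear combination of joint moments of $f$ and the slice means $\mathrm Ef+u_i$. So Lemma 3 estimates it.

Each term of $\Phi$, multiplied by $s$, is a bounded Lipschitz function of $w$ slice means. Hence for some constant $M$ it suffices to have, on each axis, $M$ random windows with $M$ examples in every slice. In a sample of Poisson size with mean $m\le q$, the windows of an axis are filled in this way independently, each with the same probability $\Omega((m/q)^{Mw})$. So $m=O(s^{1-1/(Mw)})$ is enough. Assume from now on that all estimates are accurate.

CASE 1: $f\in H$. Moving the thresholds to the grid changes errors and violations by at most $(dk+1)s/q\le\gamma^2$. So first suppose that $f=\mathrm{sign}(\theta+\sum g_i)$ is on the grid, with integer $\theta$ and $g_i$, of total cost at most $s$. (On a finite grid, real weights can be replaced by integers.)

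Let $x'$ be an independent copy of $x$ conditioned on the types. A type determines the bias with expected error at most $1/\sqrt k$. So (1) gives $\Pr[f(x)\ne f(x')]\le d/\sqrt k$.

Let $I_{i,\tau}$ run from the $\nu$-quantile to the $(1-\nu)$-quantile of $g_i$ given $\tau_i=\tau$. Any sign attained on $\prod I_{i,\tau_i}$ is taken by $f(x')$ with conditional probability at least $\nu^d$. Thus the error is at most $d/(\nu^d\sqrt k)\le\gamma$. The violation of the $g_i$ is at most $2d\nu=\gamma^2$.

Compress the endpoints of these intervals, and put $h_i=\pi_i\circ g_i$. This gives a template and increases neither error, violation nor cost. For the original $f$ we get $e\le2\gamma$ and $\Phi\le1+2\gamma$, so it is accepted.

CASE 2: $f$ is accepted. Then some template has $e\le3\gamma$ and $\Phi\le1+3\gamma$. Join the minimizers, paying at most $2B$ per window. The resulting $h_i$ have cost at most $(1+4\gamma)s$ and violation at most $2\gamma$. So $f$ is $5\gamma$-close to $\mathrm{sign}(\theta+\sum h_i)$.

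Divide $[0,1]$ into intervals of length $6\gamma$, and set all $h_i$ to 0 on the interval carrying the most total cost. This adds at most $6d\gamma$ to the distance. It leaves a network of size $(1-2\gamma)s+O(Bd)\le s$. ■

## 4 General Networks

For $d=1$, testing against a random function takes $\Theta(\sqrt s)$ examples [KR00]. We now settle the higher dimensions.

**Theorem 5** *Fix an integer $r\ge1$. For large $s$, the sample complexity of testing $\mathrm{NN}_s^d$ against a random function is $\Theta(s)$ if $d=2$, and $\Theta(sd\log s)$ if $3\le d\le s^r$. The constants depend only on $r$.*

A learning algorithm yields such a test, by checking its hypothesis on a few fresh examples. Learning to constant accuracy takes $O(sd\log s)$ examples [BH89]. So for $d\ge3$ the two tasks have the same cost.

Let $n=d-1$. After rescaling, a point is $x=(x_0,y)$, with $x_0$ uniform in $[0,1]$ and $y$ uniform in $n^{-1/2}[-1,1]^n$. Let $\phi$ vanish outside $[0,1)$, and on $[j2^{-r},(j+1)2^{-r})$ let it be $+1$ or $-1$ according to the parity of the binary digit sum of $j$. Its Fourier transform is that of $\mathbf 1_{[0,2^{-r})}$ times $\prod_{l=1}^r(1-e^{-\mathrm iu2^{-l}})$. Hence
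$$|\hat\phi(u)|=O\big(\min(|u|^r,1/|u|)\big).\tag{3}$$

A *random slab of width $p\le1$* is the function
$$g(x)=\sigma\,\phi\big((x_0-b-\langle a,y\rangle)/p\big),$$
where $\sigma$ is a random sign and $(b,a)$ is an independent standard Gaussian vector. It is a linear combination of $2^r+1$ threshold units. Its support has volume at most $p$. It contains any fixed point with probability at least $p/6$, because $b+\langle a,y\rangle$ has density at least $1/6$ on $[-1,1]$.

For even $k$, let $\Psi_k(x^1,\dots,x^k)=\mathrm E\prod_j g(x^j)$. If $g'$ is an independent copy of $g$, then for every set $A$,
$$\mathrm E\langle g\mathbf 1_A,g'\mathbf 1_A\rangle^k=\int_{A^k}\Psi_k^2\ \le\ \int\Psi_k^2=:M_k.\tag{4}$$

**Lemma 6** *$M_2=O(p^4)$ for $n=1$, and $M_2=O(p^5)$ for $n\ge2$. If $\ell=2r+2$ and $k\ell\le n$, then $M_k\le(Cp^\ell)^k$, where $C$ depends only on $r$.*

**Proof:** A combination of independent uniform $[-1,1]$ variables with a unit coefficient vector has density at most 1 [Bal86]. For such a variable $Y$,
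$$\mathrm Ee^{-\lambda Y^2}\le\int_0^1e^{-\lambda t^2/4}dt\le\int_0^1(1+\lambda t^2/6)^{-3/2}dt=(1+\lambda/6)^{-1/2}.$$
Applying this to each of the $n$ coordinates gives, for $\xi\in\mathbb R^k$,
$$\mathrm E\exp\Big(-\Big|\sum_j\xi_jy^j\Big|^2\Big)\le\Big(1+\frac{|\xi|^2}{6n}\Big)^{-n/2}.\tag{5}$$
The right side decreases with $n$.

Fix the $y^j$. As a function of $(x_0^1,\dots,x_0^k)\in\mathbb R^k$, $\Psi_k$ is the convolution of $\prod_j\phi(\cdot/p)$ with a Gaussian measure. Plancherel's theorem and (5) give
$$M_k\le\int_{\mathbb R^k}\prod_j|p\hat\phi(p\xi_j)|^2\;e^{-(\sum\xi_j)^2}\Big(1+\frac{|\xi|^2}{6n}\Big)^{-n/2}d\xi.$$

For $k=2$, bound the product by $\frac12\sum_j|p\hat\phi(p\xi_j)|^4$. In each term, integrate the other variable against the Gaussian factor. With $\nu=\min(n,2)$, (3) gives
$$M_2=O\Big(\int|p\hat\phi(p\xi)|^4|\xi|^{-\nu}d\xi\Big)=O(p^{3+\nu}).$$

For $k\ell\le n$, replace $n$ by $k\ell$. By the inequality of arithmetic and geometric means, the last factor is then at most $\prod_j(1+\xi_j^2/(6\ell))^{-\ell/2}$. Drop the Gaussian factor. The integral splits into $k$ integrals, each $O(p^{2r+2})$ by (3). ■

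Our hard network is a decision list of slabs. Later slabs matter on less of the cube, so we can afford to make them wider.

Let $m$ be the sample size, $N=\lfloor s/(43(2^r+1))\rfloor$ and $T=\lceil\log_2\ln(100m)\rceil$. In stage $t=0,\dots,T$, draw independent slabs of width $2^t/N$. Draw $\lceil18N/2^t\rceil$ of them if $t<T$, and $6N$ if $t=T$. For $m\le\mathrm{poly}(N)$ this gives at most $43N$ slabs $g_1,g_2,\dots$, of widths $p_j=O((\log N)/N)$.

Let $f=\mathrm{sign}(\sum_j2^{-j}g_j)$. Then $f\in\mathrm{NN}_s^d$, and $f(x)$ is the value of the first slab that covers $x$. Let $A_j$ be the set not covered by $g_1,\dots,g_{j-1}$. If $g_j$ is in stage $t$, then for every $x$,
$$\Pr[x\in A_j]\le\prod_{l<j}(1-p_l/6)\le16^{-t}.\tag{6}$$
Call $g_j$ *light* if its support meets $A_j$ in volume at most $2/N$. The following technical lemma is proved in the appendix.

**Lemma 7** *For large $N$, each $g_j$ is light except with probability $2\exp(-N^{0.2})$.*

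**Proof of Theorem 5:** We start with the upper bounds. For $d\ge3$, accept if some network fits the sample. By the VC bound [BH89] and Sauer's lemma, a sufficiently large sample of $O(sd\log s)$ random labels is unlikely to be fitted.

For $d=2$, use a $40s\times40s$ grid. The $s$ lines cross at most a $1/20$ fraction of its cells. By the Birthday Paradox, $O(s)$ examples give a pair in a common, uniformly distributed cell. Its labels agree with probability at least $0.95$ for a network, and $1/2$ for random labels. A constant number of repetitions suffices.

For the lower bounds, let $m=\lfloor cN\rfloor$ if $d=2$ and $m=\lfloor cNd\ln N\rfloor$ otherwise, where $c$ is small. Let $P_j$ be the distribution of a sample labeled by the first $j$ slabs, with fair coins on uncovered points. Then $P_0$ has random labels. The last stage alone misses a given point with probability at most $1/(100m)$. So the last $P_j$ is within statistical distance $1/100$ of a sample labeled by $f$. It remains to bound the distance $\Delta_j$ between $P_{j-1}$ and $P_j$.

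Fix $g_1,\dots,g_{j-1}$. Let $Q_h$ be the distribution of a sample with independent labels of mean $h(x)$. Overwriting the labels outside $A_j$ turns $Q_0$ into $P_{j-1}$. It also turns the mixture of the $Q_h$, with $h=g_j\mathbf 1_{A_j}$, into $P_j$. Under $Q_0$, the likelihood ratios of $Q_h$ and $Q_{h'}$ have covariance $(1+\langle h,h'\rangle)^m-1$.

Let $g_j'$ be an independent copy of $g_j$, and let $z=m\langle g_j\mathbf 1_{A_j},g_j'\mathbf 1_{A_j}\rangle$. Apply Cauchy–Schwarz to the light part of the mixture, use the random signs, and average over the earlier slabs. This gives
$$\Delta_j\le2e^{-N^{0.2}}+\sqrt{X_j},\qquad X_j=\mathrm E\big[(\cosh z-1)\,\mathbf 1[g_j,g_j'\text{ light}]\big].$$
For light slabs $|z|\le2m/N$. So for every even $k_1\geq2$,
$$X_j\le\sum_{2\le k<k_1,\ k\text{ even}}\mathrm Ez^k+e^{2m/N}\,\mathrm Ez^{k_1}.\tag{7}$$

CASE 1: $n=1$. Take $k_1=2$. By (4), (6) and Lemma 6,
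$$\mathrm Ez^2=O\big(m^2\,16^{-t}(2^t/N)^4\big)=O(m^2/N^4).$$
Thus $\sum_j\Delta_j=O(c)+o(1)$.

CASE 2: $2\le n<2\ell$. Take $k_1=2$. For small $c$ we have $e^{2m/N}\le N^{1/4}$. So $X_j=O(N^{1/4}m^2p_j^5)=O(N^{-5/2})$.

CASE 3: $n\ge2\ell$. Take $k_1=2\lfloor n/(2\ell)\rfloor\ge d/(4\ell)$. For small $c$ we have $e^{2m/N}\le N^{k_1/4}$. Since $d\le s^r$, Lemma 6 gives
$$\mathrm Ez^k\le(Cmp_j^{2r+2})^k\le N^{-3k/2}$$
for even $k\le k_1$. By (7), again $X_j=O(N^{-5/2})$.

In the last two cases $\sum_j\Delta_j=O(N^{-1/4})$. So in every case a sample labeled by the random network $f$ is at statistical distance less than $1/3$ from a randomly labeled one, and no test exists. ■

## 5 Lower Bounds for Aligned Networks

On the line, $O(\sqrt s)$ examples suffice at every fixed distance [BBBY12]. We show that no exponent below 1 has this property in the plane.

**Theorem 8** *For every integer $N\ge2$ there is $\epsilon>0$ such that, for all $d\ge2$, testing $\mathrm{AVN}_s^d$ with rejection boundary $(\bigcup_{s'}\mathrm{AN}_{s'}^d,\epsilon)$ requires $\Omega(s^{1-1/N})$ examples.*

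We view an example as an edge joining a row to a column. Let $V$ be a finite set of rows and columns. A linear order of $V$ labels each row-column edge $e$ by $\sigma_e=+1$ if the row comes later, and by $-1$ otherwise. Call these labelings *patterns*. They correspond to the acyclic orientations of the complete bipartite graph on $V$. For an edge set $F$, let $\sigma_F=\prod_{e\in F}\sigma_e$.

The first lemma gives a *signed* measure on patterns that looks like fair coins on every forest. Its proof uses the relations of Varchenko and Gelfand [VG87].

**Lemma 9** *The monomials $\sigma_F$, for forests $F$, span the real functions on patterns. There is a unique linear functional $\mathcal E_V$ on this space with $\mathcal E_V(1)=1$ and $\mathcal E_V(\sigma_F)=0$ for every nonempty forest $F$.*

**Proof:** Traverse a cycle $Z$, and let $\tau_e=\pm\sigma_e$ be $+1$ when $e$ is oriented along the traversal. By acyclicity,
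$$\prod_{e\in Z}(1+\tau_e)=\prod_{e\in Z}(1-\tau_e)=0.$$
Either identity expresses $\sigma_Z$ through monomials of lower degree, so forests span. Their difference says that the sum of $\tau_S$ over all $S\subseteq Z$ of odd size is 0. Since $|Z|$ is even, each such $S$ is nonempty and proper.

Number the edges. A *broken circuit* is a cycle with its smallest edge removed. Suppose a forest $F$ contains a broken circuit $Z\setminus\{e\}$. The last identity expresses $\sigma_F$ through the other monomials $\sigma_{(F\setminus Z)\cup S}$ with $|S|$ odd. These belong to nonempty forests that have fewer edges, or equally many edges and a smaller sum of edge numbers. Repeating, we express every nonempty forest monomial through nonempty monomials with no broken circuit.

The number of edge sets with no broken circuit equals the number of acyclic orientations [Whi32, Sta73]. Their monomials span, and so form a basis. Take $\mathcal E_V$ to be the coefficient of 1 in this basis. Uniqueness follows from spanning. ■

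A *model* consists of distributions on finite sets of row types and column types, and a mean in $[-1,1]$ for each pair of a row type and a column type. It labels a bipartite graph by drawing independent types for the vertices, and then independent $\pm1$ edge labels with the given means. It is *ordered* if the types are distinct integers and each mean is $\mathrm{sign}(\text{row type}-\text{column type})$.

We now remove the negative weights of $\mathcal E_V$ by absorbing a small copy of it into an ordered model.

**Lemma 10** *For every $N$ there are two models that induce the same distribution of labels on every tree with at most $N$ vertices. The first is ordered. The second has a row type and a column type, both of positive probability, whose mean is 0.*

**Proof:** Consider real polynomials $z=\sum z_ww$ in noncommuting letters $\mathsf R,\mathsf C$, with words longer than $N$ discarded. Let $\mathcal G$ consist of those that have constant term 1 and satisfy
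$$z_uz_v=\sum_wz_w\qquad(|u|+|v|\le N),\tag{8}$$
where $w$ ranges over the interleavings of $u$ and $v$, with multiplicity.

By Ree's theorem [Ree58], $\mathcal G$ is a connected Lie group whose Lie algebra is generated by $\mathsf R$ and $\mathsf C$. By the accessibility theorem [Kre74], finite products of positive-time exponentials of generators then cover a nonempty open set. That is, the set $\mathcal S$ of products $e^{t_1X_1}\cdots e^{t_JX_J}$, with $t_j>0$ and $X_j\in\{\mathsf R,\mathsf C\}$, has nonempty interior in $\mathcal G$.

Let $V$ have $a$ rows and $b$ columns, with $a+b\le N$. An order of $V$ spells a word $w$. Give the order weight $z_w$, and let $z[V,F]$ be the weighted sum of $\sigma_F$ over all orders.

For a product $zz'$, this amounts to summing over all splits of $V$ into an earlier part weighted by $z$ and a later part weighted by $z'$. Hence for $z=\prod e^{t_jX_j}$ involving both letters,
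$$z[V,F]=z_{\mathsf R}^a\,z_{\mathsf C}^b\,\mathrm E[\sigma_F].\tag{9}$$
Here the expectation is in the ordered model that gives a vertex of kind $X_j$ type $j$ with probability proportional to $t_j$.

The pattern of an order determines its word. So we may define
$$\zeta_w=\mathcal E_V(\mathbf 1[\text{the word is }w])/(a!\,b!).$$
By uniqueness, $\mathcal E_V$ is invariant under permutations of the rows and of the columns. These permutations act transitively on the $a!\,b!$ orders spelling $w$. Therefore the weights $\zeta$ induce exactly the functional $\mathcal E_V$ on patterns.

If $V$ is the disjoint union of $V_1$ and $V_2$, then $\mathcal E_V(h_1h_2)=\mathcal E_{V_1}(h_1)\mathcal E_{V_2}(h_2)$ for functions $h_i$ of the pattern on $V_i$. Indeed this holds for forest monomials, which span. Taking indicators of words gives (8), so $\zeta\in\mathcal G$.

Let $\zeta^\delta_w=\delta^{|w|}\zeta_w$. Then $\zeta^\delta\in\mathcal G$, and it tends to 1 as $\delta\to0$. Choose $z$ in the interior of $\mathcal S$, and $\delta>0$ so small that $z'=z\zeta^\delta\in\mathcal S$. The first model is the ordered model of $z'$.

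For the second, add one new row type and one new column type, each of weight $\delta$, to the model of $z$. Place them above all old types, and give them mean 0 with each other. For a forest $F$, the value $\zeta^\delta[V,F]$ is $\delta^{|V|}$ if $F$ is empty and 0 otherwise. By the product rule, (9) therefore holds for $z'$ and every forest $F$ with the expectation taken in the second model too.

So the two models agree on $\mathrm E[\sigma_F]$ for all edge subsets $F$ of a tree on $V$. These expectations determine the distribution of its labels. ■

**Proof of Theorem 8:** Cut the first two axes into $n$ equal intervals each, and label the $n^2$ cells by one of the models of Lemma 10. Ignore the other coordinates. The ordered model always gives a voting network of size $O(n)$, so we may take $n=\Theta(s)$.

In the second model, with probability $1-o(1)$, at least $\alpha n$ rows and $\alpha n$ columns have the special types, for a constant $\alpha>0$. Divide their cells into disjoint $2\times2$ submatrices. Each is a checkerboard independently with probability $1/8$. So with probability $1-o(1)$ there are at least $\alpha^2n^2/50$ checkerboards.

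An additive function has equal sums on the two diagonals of an axis-parallel rectangle, so its sign cannot form a checkerboard. Every aligned network therefore errs on volume at least $1/n^2$ in each checkerboard. The function is thus $\epsilon$-far from all of them, with $\epsilon=\alpha^2/100$.

A sample of size $m\le n$ is a random multigraph with $m$ edges on the rows and columns. It contains a tree with $N$ edges with probability $O(m^N/n^{N-1})$. It contains a repeated edge or a cycle of length at most $N$ with probability $O(m^2/n^2)$. If neither occurs, all components are trees with at most $N$ vertices, and the labels have the same distribution in both models.

For $m=cn^{1-1/N}$ with $c$ small, the two sample distributions are therefore within statistical distance $1/10$, and no test exists. ■

## A Proof of Lemma 7

Fix $g_j$, with support $S$ and affine function $V(y)=b+\langle a,y\rangle$. Let $\bar p=O((\log N)/N)$ be the largest width. For another slab, with support $S'$ and affine function $V'$,
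$$\mathrm{vol}(S\cap S')\le\bar p\,\Pr_y\big[|V(y)-V'(y)|\le\bar p\big].$$

For this event to hold at both $y$ and $y'$, the number $\langle a',y-y'\rangle$ must lie in a fixed interval of length $4\bar p$. Given $a'$, the number $b'$ must then lie in an interval of length $2\bar p$. By (5) with $\xi=(1/t,-1/t)$, we have $\Pr[|y-y'|\le t]=O(t)$. Taking $t=\sqrt{\bar p}$ gives
$$\mathrm E\,\mathrm{vol}(S\cap S')^2\le\bar p^{\,3}\,\mathrm E\min\big(1,2\bar p/|y-y'|\big)\le v,\qquad v=O(\bar p^{\,3.5}).$$

Let $W_l=\mathrm{vol}(S\cap A_l)$ for $l\le j$. Given the slabs before $g_l$, the decrement $W_l-W_{l+1}$ is nonnegative, has mean at least $p_lW_l/6$, and has second moment at most $v$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have for every $\lambda\ge0$
$$\mathrm E\big[e^{\lambda W_{l+1}}\mid g_1,\dots,g_{l-1}\big]\le\exp\big(\lambda(1-p_l/6)W_l+\lambda^2v/2\big).$$

Iterate this bound. By (6), $\mathrm{vol}(S)\prod_{l<j}(1-p_l/6)\le1/N$, and so
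$$\mathrm Ee^{\lambda W_j}\le\exp(\lambda/N+43N\lambda^2v/2).$$
For $\lambda=N^{1.2}$ the second term in the exponent is $o(1)$. Markov's inequality now gives $\Pr[W_j>2/N]\le2\exp(-N^{0.2})$. ■
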